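\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\gl}{\underline g}
\newcommand{\gu}{\overline g}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
\textbf{Exponential worst-case cost of the lower boundary in single-input
control under input and output constraints}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Furtat, Gushchin and Nguyen merge the input and output constraints of a
single-input linear plant into one variable $\xi$ and require $\gl<\xi<\gu$.
This paper shows that, for continuous control signals, the worst-case cost of
the lower boundary is exponential in the plant order $n$. If the linear part of
the controller is stabilizing and $\xi\le g$ can be ensured, then adding one
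precomputed signal ensures $g<\xi<O(n^4 64^n)g$, whatever the plant
coefficients. Two examples show that exponential growth is unavoidable. The
first is a stable undisturbed plant started from rest, under state feedback with
zero stabilizing gain. Its least attainable ratio $\gu/\gl$ is
$\lambda_*^{n+o(n)}$, where $\lambda_*=6.53\ldots$ The second is a stable,
strictly minimum-phase plant with a bounded disturbance and a known initial
state. Its input and output can be kept below $n^2$, but any constant lower
boundary that excludes their simultaneous vanishing forces
$\gu\ge\lambda_*^{n-o(n)}$, for every tuning of the output feedback scheme and
every control law. The exact worst-case base is not determined.
\end{abstract}

\textit{Keywords:} linear system, input and output constraints, performance
limitation, Butterworth polynomial.

\section{Introduction}

In \cite{FGN} the method of \cite{FG} is extended to plants with fewer inputs
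than regulated signals. For linear plants, the output and the input are merged
into a scalar variable $\xi$, which must stay in a corridor $\gl<\xi<\gu$. The
upper boundary expresses the physical constraints. The lower boundary enters
through a second change of coordinates, which maps the corridor onto the real
line. In all examples of \cite{FGN} it excludes the point where input and output
both vanish.

Feasibility under input constraints has been studied for funnel and prescribed
performance control \cite{HIR,Berger,DGB} and for barrier function governors
\cite{YHA}. The constraints in these works keep the signals from becoming too
large. A lower bound on the input magnitude appears in lossless convexification
\cite{AB}. There it costs nothing under suitable assumptions, but the control is
allowed to jump. To our knowledge, neither \cite{FGN} nor this literature
determines:
\begin{enumerate}
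\item[1)] whether some ratio $\gu/\gl$ suffices for all plants of a given order;
\item[2)] whether a very small lower boundary is harmless.
\end{enumerate}

Both questions come from the continuity of a scalar control. While the output is
small, the lower boundary prevents the control from changing sign. By the time
the output responds, the plant may have gathered a large momentum.

For a scalar continuous control and constant boundaries, this paper proves the
following:
\begin{enumerate}
\item[1)] for every stabilizing gain, a lower boundary can be imposed at any
attainable upper level by raising that level by a factor $O(n^4 64^n)$;
\item[2)] for a slightly damped chain of integrators started from rest, with
zero stabilizing gain, the least factor is $\lambda_*^{n+o(n)}$, although the
matrix inequalities of \cite{FGN} hold in suitable state units;
\item[3)] for a disturbed plant in the output feedback class of \cite{FGN}, an
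arbitrarily small excluded neighbourhood of the origin costs the same
exponential factor, however the scheme is tuned.
\end{enumerate}
Thus the worst-case factor is $e^{\Theta(n)}$, and no redesign of a continuous
control law can make it subexponential.

The construction combines finite pulses, as in input shaping \cite{SS}, with the
induction behind the Lov\'asz local lemma \cite{EL}. The disturbance in the third
result hides the effect of the input, as in covert attacks \cite{Smith}.
Integrator chains are also known to give exponential lower bounds in a different
problem, that of learning to control \cite{TZMMP}.

Section~\ref{S2} states the problem. Section~\ref{S3} proves the general upper
bound and two estimates for integrator chains. Sections~\ref{S4} and~\ref{S5}
treat state feedback and output feedback. References to statements of \cite{FGN}
are to its arXiv version.

Throughout, $|\cdot|$ is the Euclidean norm, $p=d/dt$,
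$(a*b)(t)=\int_0^t a(t-s)b(s)\,ds$, and $C$ denotes absolute constants.

\section{Problem statement}\label{S2}

Consider the plant
\begin{equation}\label{plant}
\dot x=Ax+Bu+Df,\qquad y=Lx,
\end{equation}
where $x\in\mathbb R^n$, $u\in\mathbb R$, and $f$ is measurable with
$|f|\le1$. The matrices and $x(0)$ are known. In the state feedback problem
$L=P_1^{1/2}$ with $P_1$ positive definite. In the output feedback problem $y$
is scalar. The weights $p_0,p_1$ of \cite{FGN} are absorbed in $B$ and $L$. The
scheme of \cite{FGN} then reads
\begin{equation}\label{xi}
u=u_1+u_2,\qquad u_1=Ky,\qquad \xi=|y|^2+p_2u_1^2+p_3(|u_2|+\delta)^2,
\end{equation}
with $p_2=1+r$ and $p_3=1+r^{-1}$, so that $\xi\ge|y|^2+u^2$. A \emph{tuning} is
a triple $(K,r,\delta)$ with $r,\delta>0$ and $\bar A=A+BKL$ Hurwitz. The goal is
\begin{equation}\label{goal}
\gl<\xi(t)<\gu\qquad\text{for all $t\ge0$ and all $f$.}
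\end{equation}
The point $y=0$, $u=0$ is excluded together with a neighbourhood if
$\gl>p_3\delta^2$.

A \emph{control law} is any causal feedback from $y$ under which the closed loop
has a unique solution on $[0,\infty)$ with $u$ continuous. In particular, $u$ on
$[0,t]$ is determined by $f$ on $[0,t]$. The law may be nonlinear, dynamic and
time-varying, and $u(0)$ is free. Continuity is built into \cite{FGN}, where
$u_2$ is generated by a differential equation. It is essential for our lower
bounds.

The problem is to estimate the infimum $C_n^*$ of the numbers $R$ with the
following property. For every plant of order $n$, every tuning and every $g$, if
some law ensures $\xi\le g$, then some law ensures $g<\xi<Rg$.

We take the boundaries constant. For time-varying ones, the existence results
apply with $\sup\gl(t)$ and $\inf\gu(t)$, and the impossibility results apply
with $\inf\gl(t)$ and $\sup\gu(t)$.

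\section{Solution method}\label{S3}

Consider an auxiliary system with scalar input and vector output,
\begin{equation}\label{aux}
\dot X=\mathcal AX+\mathcal Bv,\qquad Y=\mathcal CX,\qquad X(0)=0.
\end{equation}
A \emph{response} is a pair $z=(Y,v)$, extended by zero to $t<0$. Put
$\|z\|=\max\{|Y|,|v|\}$. A \emph{$\rho$-signal} is a response with $v$ Lipschitz
on $[0,\infty)$ and $1\le\|z(t)\|\le\rho$ for all $t\ge0$. Let
$z_{\rm st}=(\sigma,1)$ be the response to the unit step.

We first build a piecewise constant input that changes sign only when the output
is away from zero.

\begin{lemma}\label{L1}
Let $|\sigma(T)|=1$, let $N\ge1$ be an integer, and let $S$ be the delay by
$h=T/N$. Let $q(\zeta)$ be a real power series with $q(0)\ne0$, write
$1/q=\sum b_k\zeta^k$, and suppose that
\[
V=\sup_t\sum_{k\in\mathbb Z}\|(q(S)z_{\rm st})(t+kh)\|<\infty .
\]
Put $\theta=1/(11(N+1))$. There is a response, with $v$ constant on each
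$[kh,(k+1)h)$, such that
\begin{gather*}
\|z\|\le2V\sum_{k<N}|b_k|,\qquad v\ge1\ \text{ on }[0,T),\\
|v(kh)|\ge\theta\quad\text{and}\quad|Y(kh)|\ge\theta\quad\text{for all }k\ge N.
\end{gather*}
\end{lemma}

\begin{proof}
Put $b(\zeta)=\sum_{k<N}b_k\zeta^k$ and $z^0=b(S)q(S)z_{\rm st}$. Since
$bq=1+O(\zeta^N)$, we have $z^0=z_{\rm st}$ on $[0,T)$. The output is
continuous, so $Y^0(T)=\sigma(T)$. For any $c_k\in[1,2]$ the response
\[
z=\sum_{k\ge0}c_kS^kz^0
\]
satisfies the first two claims. Its value at $kh$ depends only on
$c_0,\dots,c_k$.

Choose the $c_k$ independently and uniformly in $[1,2]$. For $k\ge N$ let $E_k$
be the event that $|v(kh)|<\theta$ or $|Y(kh)|<\theta$. The coefficient of $c_k$
in $v(kh)$ is $1$, and that of $c_{k-N}$ in $Y(kh)$ is the unit vector
$\sigma(T)$. Hence
\[
\mathsf P(E_k\mid c_0,\dots,c_{k-N-1})\le4\theta .
\]
Let $\pi_k$ be the probability that no $E_j$ with $j\le k$ occurs, with
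$\pi_k=1$ for $k<N$. Then
\[
\pi_k\ge\pi_{k-1}-4\theta\pi_{k-N-1}.
\]
We claim that $\pi_k\ge\frac N{N+1}\pi_{k-1}$. If this holds for all smaller
indices, then $\pi_{k-N-1}\le(1+1/N)^N\pi_{k-1}\le e\pi_{k-1}$. The claim
follows because $4e\theta<1/(N+1)$.

Thus every $\pi_k$ is positive. The complements of the $E_k$ are closed in the
compact space $[1,2]^{\mathbb N}$, so some sequence avoids all the $E_k$.
\end{proof}

\begin{lemma}\label{L2}
Let $\mathcal A$ be Hurwitz. Suppose that a response satisfies $\|z\|\le M$ and
$|v|\ge\theta>0$ for $t\ge0$, that $v$ is Lipschitz on the intervals
$[kh,(k+1)h)$ with a common constant, and that $|Y(kh)|\ge\theta$ whenever $v$
changes sign at $kh$. Then a $\rho$-signal exists for every $\rho>M/\theta$.
\end{lemma}

\begin{proof}
For each $k\ge1$ replace $v$ on $[kh,kh+\mu]$ by the linear function joining
$v(kh-)$ to $v(kh+\mu)$. The impulse response decays exponentially, so $Y$
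changes by $O(\mu)$ uniformly in $t$. Also $\dot Y$ is bounded. On a modified
interval we therefore have $|v|\ge\theta$ if the sign did not change, and
$|Y|\ge\theta-O(\mu)$ if it did. Hence $\theta-O(\mu)\le\|z\|\le M+O(\mu)$. Take
$\mu$ small and rescale.
\end{proof}

The main result of this section is a bound that depends only on the order.

\begin{theorem}\label{T1}
Fix a plant \eqref{plant} of order $n$ and a tuning. If some control law ensures
$\xi\le g$ for all $t$ and $f$, then some control law ensures
\[
g<\xi<\big[150(n+1)(n+2)\big]^2\,64^n\,g .
\]
\end{theorem}

\begin{proof}
We show first that every system \eqref{aux} of order $n$ with Hurwitz
$\mathcal A$ has a $\rho$-signal with
\begin{equation}\label{rho}
\rho=50(n+1)(n+2)8^n .
\end{equation}
If $|\sigma(t)|<1$ for all $t$, take $v\equiv1$. Otherwise let $T$ be the first
time at which $|\sigma|=1$. Put $N=n+1$, $h=T/N$ and
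\[
q(\zeta)=(1-\zeta)\prod_{i=1}^n(1-e^{\lambda_ih}\zeta),
\]
where the $\lambda_i$ are the eigenvalues of $\mathcal A$. For $t\ge0$,
$z_{\rm st}$ is an output of an autonomous linear system with eigenvalues
$0,\lambda_1,\dots,\lambda_n$. By the Cayley--Hamilton theorem,
$q(S)z_{\rm st}$ vanishes for $t\ge T$. On $[0,T)$ its norm is at most $2^N$,
since $\|z_{\rm st}\|\le1$ there and $|e^{\lambda_ih}|\le1$. So $V\le N2^N$.

The coefficients of $1/q$ are dominated by those of $(1-\zeta)^{-N}$, whence
\[
\sum_{k<N}|b_k|\le\binom{2N-1}{N-1}\le4^n .
\]
Lemma~\ref{L1} gives a response with $\|z\|\le4(n+1)8^n$ and
$\theta=1/(11(n+2))$. Lemma~\ref{L2} now gives \eqref{rho}.

Apply this with $\mathcal A=\bar A$, $v=\sqrt{p_3}\,u_2$ and
$Y=(y,\sqrt{p_2}\,Ky)$. The hypothesis implies $p_3\delta^2\le g$, so
\begin{equation}\label{cmp}
\|z\|^2<\xi\le\|z\|^2+(\|z\|+\sqrt g)^2 .
\end{equation}
Multiply the $\rho$-signal by $2\sqrt g$, and let $u^\circ,y^\circ$ be the
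corresponding input and output of the plant. The new law feeds $y-y^\circ$ to
the old law and adds $u^\circ$ to the result. By linearity, the new $z$ is the
old one plus the scaled signal. The old one has norm at most $\sqrt g$, so
$\sqrt g\le\|z\|\le(2\rho+1)\sqrt g$. By \eqref{cmp}, $g<\xi<9\rho^2g$.
\end{proof}

\begin{remark}
Without stability no bound like \eqref{rho} exists. For $\dot X=X+v$,
$Y=\eps X$, a $\rho$-signal keeps the sign of $v$ until $|X|=1/\eps$. It can
then remain bounded only if $\rho\ge1/\eps$.
\end{remark}

The next two sections need sharper estimates for the chain $\psi^{(m)}=v$,
$m\ge2$. Let $\Delta(p)=\sum_{j=0}^ma_jp^{m-j}$ be the Butterworth polynomial,
that is, the monic Hurwitz polynomial with $\Delta(p)\Delta(-p)=1+(-1)^mp^{2m}$.
Its coefficients are \cite{Weinberg}
\[
a_j=\prod_{i=1}^j\frac{\cos((i-1)\pi/2m)}{\sin(i\pi/2m)} .
\]
From now on $T=(m!)^{1/m}$, so that $m/e\le T\le m$. Put
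\[
\gamma(t)=\frac{t^{m-1}}{(m-1)!},\qquad
w(t)=\sum_{j=1}^ma_j\frac{t^{j-1}}{(j-1)!},\qquad \Lambda_m=w(T).
\]
The ratio $\gamma/w$ is nondecreasing and $\gamma(T)=m/T\le e$. Therefore
\begin{equation}\label{ker}
\gamma(t)\le e\,w(t)/\Lambda_m\qquad(0\le t\le T).
\end{equation}
By Stirling's formula and Riemann sums for the monotone functions $\ln\cos$ and
$\ln\sin$, the $j$th term of $w(T)$ equals $e^{mJ(j/m)+o(m)}$, uniformly in $j$,
where
\[
J(\vartheta)=\int_0^\vartheta\ln\cot\frac{\pi s}2\,ds-\vartheta\ln\vartheta .
\]
The maximum of $J$ is attained where $\cot(\pi\vartheta/2)=e\vartheta$, that is,
at $\vartheta\approx0.442$. Consequently
\begin{equation}\label{rate}
\Lambda_m^2=\lambda_*^{m+o(m)},\qquad \lambda_*=e^{2\max J}=6.53\ldots
\end{equation}

We use one known estimate. The $L^1$ norm of the impulse response of a stable,
strictly proper, scalar rational transfer function is at most twice the sum of
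its Hankel singular values \cite{GCP}. Let $\phi_0$ and $\phi_1$ be the impulse
responses of $1/\Delta(p)$ and $p^m/\Delta(p)-1$. Both $1/\Delta$ and
$p^m/\Delta$ have degree $m$ and modulus at most $1$ on the imaginary axis. Each
Hankel singular value is thus at most $1$, and
\begin{equation}\label{gain}
\|\phi_0\|_{L^1}\le2m,\qquad\|\phi_1\|_{L^1}\le2m .
\end{equation}
This yields an inequality of Landau--Kolmogorov type.

\begin{lemma}\label{L3}
Let $\psi^{(m-1)}$ be locally absolutely continuous, and let $|\psi|\le M$ and
$|\psi^{(m)}|\le M$ on $[0,\infty)$. Put $W=\sum_{j=1}^ma_j\psi^{(m-j)}$. Then,
for all $t\ge0$,
\[
|W(t)|\le4mM,\qquad\Big|\sum_{j=1}^mja_j\psi^{(m-j)}(t)\Big|\le8m^3M .
\]
\end{lemma}

\begin{proof}
The intermediate derivatives of $\psi$ are bounded, so $U=\Delta(p)\psi$ is
bounded. In the sense of distributions, $\Delta(-p)U=\psi+(-p)^m\psi^{(m)}$.
All roots of $\Delta(-p)$ have positive real part. This equation therefore has
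only one bounded solution on $(0,\infty)$, namely
\[
U(t)=\psi^{(m)}(t)+\int_0^\infty
\big[\phi_0(s)\psi(t+s)+\phi_1(s)\psi^{(m)}(t+s)\big]\,ds .
\]
Since $W=U-\psi^{(m)}$, the first bound follows from \eqref{gain}.

Apply it to $\kappa^m\psi(\cdot/\kappa)$, $0<\kappa\le1$, at time $\kappa t$.
This shows that the polynomial $\sum_{j=1}^ma_j\psi^{(m-j)}(t)\kappa^j$ is
bounded by $4mM$ for $\kappa\in[0,1]$. By Markov's inequality, its derivative at
$\kappa=1$ has modulus at most $2m^2\cdot4mM$.
\end{proof}

\begin{lemma}\label{L4}
Let \eqref{aux} be the system $(p+\eps)^m\psi=v$, $Y=\mathcal C_\eps X$, with
$X=(\psi,\dots,\psi^{(m-1)})$. Suppose that $\mathcal C_\eps\to\mathcal C_0$ as
$\eps\to0$, where $|\mathcal C_0X|=|\psi|$. Then for all small $\eps>0$ there is
a $\rho$-signal with $\rho\le Cm^6\Lambda_m$.
\end{lemma}

\begin{proof}
First let $\eps=0$ and $Y=\psi$, so that $\sigma(t)=t^m/m!$ and $\sigma(T)=1$.
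Apply Lemma~\ref{L1} with $N=m^2$ and
\[
q(\zeta)=(1-\zeta)\frac{\nabla^m}{\Delta(\nabla)},\qquad
\nabla=\frac{1-\zeta}h .
\]
Since $1/q=\sum_{j=0}^ma_jh^j(1-\zeta)^{-j-1}$, for $k<N$ we have
\[
0\le b_k=\sum_{j=0}^ma_jh^j\binom{k+j}j
\le\Big(1+\frac1m\Big)^m\sum_{j=0}^ma_j\frac{T^j}{j!}\le e(1+m\Lambda_m).
\]
With $S$ in place of $\zeta$, the two components of $q(S)z_{\rm st}$ are
\[
\Delta(\nabla)^{-1}\beta\quad\text{and}\quad
\nabla^m\Delta(\nabla)^{-1}\mathbf 1_{[0,h)},\qquad
\beta=h^{-m}(1-S)^{m+1}\sigma .
\]
Here $\beta$ is a B-spline. It is nonnegative, and its translates by multiples
of $h$ sum to $1$. Moreover,
\[
\frac1{\Delta(\nabla)}=\int_0^\infty\phi_0(s)e^{-s\nabla}ds,\qquad
\frac{\nabla^m}{\Delta(\nabla)}=1+\int_0^\infty\phi_1(s)e^{-s\nabla}ds .
\]
The coefficients of $e^{-s\nabla}=e^{-s/h}e^{s\zeta/h}$ are nonnegative and sum
to $1$. Hence \eqref{gain} gives $V\le4m+1$. Lemma~\ref{L1} produces $\psi$ with
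$|\psi|,|\psi^{(m)}|\le Cm^4\Lambda_m$ and with $\theta=1/(11(m^2+1))$.

For $\eps>0$ keep this $\psi$. Its derivatives up to order $m$ are bounded, so
$(p+\eps)^m\psi\to\psi^{(m)}$ and $|\mathcal C_\eps X|\to|\psi|$ uniformly on
$[0,\infty)$. For small $\eps$, Lemma~\ref{L2} applies with $\theta/2$.
\end{proof}

\section{State feedback under state and input constraints}\label{S4}

Fix $r>0$, let $m=n\ge2$, and consider the plant
\begin{equation}\label{P1}
\begin{gathered}
(p+\eps)^n\psi=\sqrt{p_3}\,u,\qquad x=(\psi,\dots,\psi^{(n-1)}),\qquad x(0)=0,\\
L=\operatorname{diag}(1,\eps,\dots,\eps),\qquad D=0 .
\end{gathered}
\end{equation}
It is stable and controllable, and we take $K=0$. Without the lower boundary
there is nothing to do, since $u\equiv0$ gives $\xi\equiv p_3\delta^2$.

\begin{theorem}\label{T2}
Let $\eps>0$ be sufficiently small in terms of $n$. Let $K=0$ and
$\gl\ge16p_3\delta^2$. For the plant \eqref{P1}:
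\begin{enumerate}
\item[(a)] if $\gu/\gl\le(\Lambda_n/(22n))^2$, no control law achieves
\eqref{goal};
\item[(b)] if $\gu/\gl\ge Cn^{12}\Lambda_n^2$, some Lipschitz input achieves
\eqref{goal}.
\end{enumerate}
Thus the least attainable ratio is $\lambda_*^{n+o(n)}$.
\end{theorem}

\begin{proof}
Scale $u$ and $\delta$ so that $\gl=1$, and put $v=\sqrt{p_3}\,u$. Part (b)
follows from Lemma~\ref{L4} and \eqref{cmp} with $g=1$.

Suppose that (a) fails along a sequence $\eps\to0$. Then there are continuous
inputs $v_\eps$ such that, with $M=\Lambda_n/(22n)$,
\[
|v_\eps|\le M,\qquad|\psi_\eps|\le M,\qquad
|y_\eps|^2+(|v_\eps|+\tfrac14)^2>1 .
\]
By symmetry we may assume $v_\eps(0)>0$. Along a subsequence, $v_\eps$ converges
weak-$*$ in $L^\infty$ to some $v$. The states then converge locally uniformly
to the solution of $\psi^{(n)}=v$ from rest. In the limit $|\psi|\le M$ and
$|v|\le M$ on $[0,\infty)$.

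Let $\tau\le\infty$ be the first time at which $|\psi|=1/2$. For small $\eps$ we
have $|y_\eps|\le0.6$ on $[0,\min\{\tau,T\}]$, and therefore $|v_\eps|>0.55$
there. By continuity $v_\eps$ is positive on this interval. Hence $v\ge1/2$ and
$\psi(t)\ge t^n/(2\,n!)$ on it, which forces $\tau\le T$. By \eqref{ker} and
Lemma~\ref{L3},
\[
\frac12=(\gamma*v)(\tau)\le\frac e{\Lambda_n}(w*v)(\tau)
=\frac e{\Lambda_n}W(\tau)\le\frac{4enM}{\Lambda_n}=\frac{4e}{22}<\frac12 .
\]
This contradiction proves (a). The last claim follows from \eqref{rate}.
\end{proof}

\begin{example}
Direct evaluation gives $\Lambda_{10}>4500$ and $\Lambda_{20}>4.7\cdot10^7$. For
small $\eps$ the ratio $\gu/\gl$ must therefore exceed $400$ when $n=10$, and
$10^{10}$ when $n=20$. The three corridors simulated in \cite{FGN} satisfy
$\inf\gl(t)\ge16p_3\delta^2$ and $\sup\gu(t)/\inf\gl(t)\le160$. With $K=0$, none
of them can be kept for the plant \eqref{P1} of order ten.
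\end{example}

\begin{remark}
The inequalities (14) and (15) of \cite{FGN} do not detect this obstruction. In
the notation of that paper, (14) holds if one takes $\tau_1$ large and then
$\alpha$ large. Since $A$ is Hurwitz, the first two inequalities of (15) hold
with small $\beta$ and suitable $H,\tau_4,\tau_5$. The change of units
$x\mapsto cx$, $H\mapsto H/c^2$ preserves these two inequalities and $\xi$. It
multiplies the left side of the third by $c^2$, so the third also holds for
large $c$. Theorem~2 of \cite{FGN} therefore needs an additional hypothesis.
\end{remark}

The choice $K=0$ matters in Theorem~\ref{T2}. If $\bar A$ is given the
characteristic polynomial $\Delta$, then by \eqref{gain} a constant $u_2$
achieves a ratio $O(n^2)$ for fixed $r$ and small $\eps$. In the next section no
tuning helps.

\section{Output feedback}\label{S5}

Let $m=n-1\ge3$, $0<\eps<1$ and $\alpha=1/30$. Consider the plant
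\begin{equation}\label{P2}
(p+\eps)^m\psi=u,\qquad(1+\eps p)\eta=f,\qquad y=(1+\eps p)^{m-1}\psi+\eta .
\end{equation}
Take $\psi^{(m-2)}(0)=\alpha$, and $\psi^{(j)}(0)=0$ for all other $j<m$. Take
$\eta(0)=-(m-1)\eps^{m-2}\alpha$, so that $y(0)=0$. The plant is stable and
observable. Its numerator
$L\operatorname{adj}(pI-A)B=\eps^{-1}(1+\eps p)^{n-1}$ is Hurwitz of degree
$n-1$ with positive coefficients. So it is strictly minimum-phase, as required
in \cite{FGN}.

\begin{theorem}\label{T3}
Let $\eps>0$ be sufficiently small in terms of $n$. For the plant \eqref{P2}
with the stated initial conditions:
\begin{enumerate}
\item[(a)] some continuous open-loop input ensures $\max\{|y|,|u|\}\le m^2$ for
all $t$ and $f$;
\item[(b)] if, for some $c>0$, a control law ensures
\begin{equation}\label{ann}
c\le\max\{|y(t)|,|u(t)|\}\le M\qquad\text{for all $t$ and $f$,}
\end{equation}
then $M>\Lambda_m/(3600m^6)-2$, even if the law measures $x$ and $f$;
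\item[(c)] some continuous open-loop input ensures \eqref{ann} with $c=m^2$ and
$M=Cm^8\Lambda_m$.
\end{enumerate}
In particular, $\xi\le4m^4$ is attainable with $K=0$, $r=1$ and small $\delta$.
But for every tuning and every $\gl>p_3\delta^2$, the goal \eqref{goal} requires
$\gu\ge\lambda_*^{n-o(n)}$.
\end{theorem}

\begin{proof}
For small $\eps$ we have $|\eta(0)|\le1$, and hence $|\eta(t)|\le1$ for all $t$.

(a) Let $\varphi(t)=e^{-t}t^{m-1}/(m-1)!$ and
$\psi=\alpha(\dot\varphi+m\varphi)$. This $\psi$ has the required initial
values, because $\varphi^{(m-1)}(0)=1$, $\varphi^{(m)}(0)=-m$, and the lower
derivatives vanish at $0$. Both $|\varphi|$ and $|\dot\varphi|$ are at most $1$.
In terms of Laguerre polynomials, for $j\ge0$ and $t\ge0$ we have
\cite[Ch.~18]{NIST}
\[
\varphi^{(m-1+j)}(t)=(-1)^je^{-t}L^{(j)}_{m-1}(t),\qquad
|L^{(j)}_{m-1}(t)|\le\binom{m-1+j}{j}e^{t/2}.
\]
Thus $|\psi|\le\alpha(m+1)$ and $|\psi^{(m)}|\le2\alpha m^2$. The input
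$u=(p+\eps)^m\psi$ gives $|u|\le2\alpha m^2+O(\eps)$ and
$|y|\le1+\alpha(m+1)+O(\eps)$, which proves (a).

(c) Add to this input $2m^2$ times the input of the signal from Lemma~\ref{L4}.

(b) Suppose that \eqref{ann} holds along a sequence $\eps\to0$, with
$M=\Lambda_m/(3600m^6)-2$ and with $c>0$ depending on $\eps$.

\emph{Choice of the disturbance.} Put $\chi=(1+\eps p)^m\psi$ for $t\ge0$, and
$\chi=0$ for $t<0$. Then $(1+\eps p)y=\chi+f$. Choose $0<d<c\eps/2$ and let
\[
f(t)=-\operatorname{sat}\chi(t-d),
\]
where $\operatorname{sat}$ is the projection onto $[-1,1]$. By causality this
defines $f$ successively on intervals of length $d$. As long as $|\chi|$ has not
exceeded $1$, the output $y$ is the convolution of $\chi$ with the difference
between $\eps^{-1}e^{-t/\eps}$ and its delay by $d$. That difference has $L^1$
norm at most $2d/\eps<c$. During this time $|y|<c$. By \eqref{ann}, $u$ does not
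vanish, and so it keeps its sign.

\emph{Passage to the limit.} Take a subsequence along which $u(0)$ has a fixed
sign and $u$ converges weak-$*$. The derivatives of $\psi$ of order below $m$
converge locally uniformly. Both $\chi$ and $y-\eta$ converge locally uniformly
to the limit of $\psi$. Denote the limits again by $u$ and $\psi$. Then
$\psi^{(m)}=u$, and $|\psi|,|u|\le M'$ on $[0,\infty)$, where $M'=M+1$.
Moreover, $u$ has one sign almost everywhere up to the first time
$\tau\le\infty$ at which $|\psi|=1$. The initial conditions give
\[
\psi=\alpha\dot\gamma+\gamma*u,\qquad W=\alpha\dot w+w*u .
\]
It remains to show that $M'\ge\Lambda_m/(3600m^6)$, which contradicts the choice
of $M$.

\emph{The case $\tau\le T$.} On $[0,T]$ we have $\dot\gamma\le e^2$ and
$\dot w\le(m/T)\Lambda_m\le e\Lambda_m$. Since $u$ has one sign,
Lemma~\ref{L3} gives $(w*|u|)(\tau)\le4mM'+\alpha e\Lambda_m$. By \eqref{ker},
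\[
1=|\psi(\tau)|\le2\alpha e^2+\frac{4emM'}{\Lambda_m}.
\]
As $2\alpha e^2<1/2$, we obtain $M'\ge\Lambda_m/(8em)$.

\emph{The case $\tau>T$.} Let $w_j=a_jT^{j-1}/(j-1)!$, so that
$\sum_{j=1}^mw_j=\Lambda_m$. For $1\le j<m$,
\[
\frac{w_{j+1}}{w_j}=\frac Tj\,\frac{\cos(j\pi/2m)}{\sin((j+1)\pi/2m)}
\ge\frac1{em},
\]
and for $j=m-1$ this ratio is below $1$. The largest weight is at least
$\Lambda_m/m$ and is not the last one. Hence two consecutive weights are both at
least $\Lambda_m/(3m^2)$.

If $u\ge0$ on $[0,T]$, then
\[
4mM'\ge W(T)\ge\alpha\dot w(T)=\frac\alpha T\sum_j(j-1)w_j
\ge\frac{\alpha\Lambda_m}{3m^3},
\]
so $M'\ge\Lambda_m/(360m^4)$.

If $u\le0$ on $[0,T]$, then $a_j\psi^{(m-j)}(T)=w_j\varrho(j)$, where
\[
\varrho(j)=\frac{\alpha(j-1)}T-\int_0^T|u(s)|\Big(1-\frac sT\Big)^{j-1}ds .
\]
As a function of real $j\in[1,m]$, $\varrho$ is continuous and
$\varrho(j)-\alpha j/T$ is nondecreasing. Let $j_0$ minimize $|\varrho|$ on
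$[1,m]$. If $\varrho(j_0)>0$ then $j_0=1$, and if $\varrho(j_0)<0$ then $j_0=m$.
So $(j-j_0)\varrho(j_0)\ge0$ in all cases, and therefore
$(j-j_0)\varrho(j)\ge(\alpha/T)(j-j_0)^2$. One of any two consecutive integers
is at distance at least $1/2$ from $j_0$. Using both bounds of Lemma~\ref{L3},
\[
10m^3M'\ge\sum_j(j-j_0)a_j\psi^{(m-j)}(T)
\ge\frac\alpha T\sum_j(j-j_0)^2w_j\ge\frac{\alpha\Lambda_m}{12m^3}.
\]
Thus $M'\ge\Lambda_m/(3600m^6)$, and (b) is proved.

The bound $\xi\le4m^4$ follows from (a). For any tuning, $\xi$ is a continuous
function of $(y,u)$ that equals $p_3\delta^2$ at the origin and satisfies
$\xi\ge y^2+u^2$. So \eqref{goal} with $\gl>p_3\delta^2$ implies \eqref{ann}
with some $c>0$ and $M=\sqrt{\gu}$. Now apply (b) and \eqref{rate}.
\end{proof}

\begin{remark}
Part (b) does not use the form \eqref{xi}. It applies to every first change of
coordinates $\xi=G(y,u,t)$ from \cite{FGN} whose target set excludes a fixed
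neighbourhood of $y=u=0$.
\end{remark}

\section{Conclusion}

For single-input linear plants and continuous controls, the worst-case cost of
the lower boundary in the scheme of \cite{FGN} satisfies
\[
(6.53\ldots)^{n-o(n)}\le C_n^*\le\big[150(n+1)(n+2)\big]^2\,64^n .
\]
The lower estimate holds separately for state feedback and for output feedback.
Its exponent is exact for both families of plants constructed here. In the
output feedback example the cost persists for every tuning and for an
arbitrarily small excluded neighbourhood of the origin. A guarantee that is
polynomial in the order, for all such plants, therefore requires admitting the
point $y=u=0$ or giving up continuity of the control. The exact base of the
exponential over all plants remains open.

\end{document}
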